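\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{High dimensional regression for regenerative time-series:\\ a short proof of the excess risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouchouia and Portier bound by $O_P(\log(p)/n)$ the excess risk of the LASSO in a sparse vector autoregression of dimension $p$ observed during $n$ independent days. A short proof of this bound is given. The restricted eigenvalue condition is turned into one inequality for the population risk, which holds for every parameter, intercepts included. After a single use of Hoeffding's inequality, the bound follows in two lines. No empirical centering, risk decomposition, empirical restricted eigenvalue or localization is needed. The result is non-asymptotic and holds for all the $p$ coordinates simultaneously. The consistency of cross-validated change point detection follows in a few more lines.
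\end{abstract}

\section{Introduction}

Forecasting the traffic of a city requires learning how hundreds of road sections interact, often from a few months of records. Because the streets empty at night, \citet{bp} treat the days as independent replicates and fit an autoregression within the day. This paper gives a simpler proof of their main result.

Let $W_t^{(i)}\in\mathbb R^p$ collect the speeds on the $p$ sections at time $t\in\{0,\ldots,T\}$ of day $i\in\{1,\ldots,n\}$. The \textit{regenerative VAR} predicts $W_t^{(i)}$ by $b_t+AW_{t-1}^{(i)}$. It is fitted by the LASSO \citep{tib}, that is, by minimizing
\begin{align}\label{objective}
\sum_{i=1}^n\sum_{t=1}^{T}\big|W_t^{(i)}-b_t-AW_{t-1}^{(i)}\big|_2^2+2\lambda\sum_{k,\ell}|A_{k,\ell}|
\end{align}
over $A\in\mathbb R^{p\times p}$ and the unpenalized intercepts $b=(b_1,\ldots,b_T)$. Here $|\cdot|_q$ is the $\ell_q$-norm of a vector. Proposition 5 of \citet{bp} states that the excess risk is $O_P(\log(p)/n)$ when the variables are bounded, the best matrix $A$ has sparse rows and the population covariance satisfies a \textit{restricted eigenvalue} condition. Related bounds for a single long trajectory can be found in \citet{bm} and \citet{kc}.

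We know of two earlier routes to a bound of this kind. The first, which is the shorter one and the one taken by Bouchouia and Portier, is a reduction to fixed design \citep{brt,vdgb,bvdg}. The intercepts are removed by centering the data. The error is shown to lie in a cone, and the sample covariance to inherit the eigenvalue condition on that cone. The in-sample error is then bounded and converted back into a population error. Finally, the intercepts are restored through a decomposition of the risk. The second route \citep{vdg} works with the population risk directly, but localizes the estimator by a convexity argument and controls an empirical process by symmetrization, contraction and Bousquet's inequality.

Our proof applies the eigenvalue condition before the data appear. It yields an inequality, \eqref{key} below, that bounds the $\ell_1$-error of any parameter, plus twice what that parameter saves in penalty, by a multiple of its population error. This has three consequences.
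\begin{enumerate}[(i)]
\item The detour through fixed design disappears, and no localization replaces it. We verify neither a cone constraint for the estimator nor an eigenvalue condition for the sample. Empirical and population norms are compared once.
\item The intercepts become $T$ more coordinates of the parameter. There is no empirical centering and no risk decomposition, so one application of Hoeffding's inequality replaces the three concentration lemmas of the original proof.
\item The conclusion is stronger. It is non-asymptotic, it controls the worst section and not only the average one, and it includes the $\ell_1$-error.
\end{enumerate}

The tools are classical, and what we contribute is an arrangement of them that makes the other steps unnecessary. That a condition on a cone implies an inequality for all vectors is noted, for fixed design, by \citet[Section 5.3]{jn}. A population inequality of this type is proposed as Assumption C* in \citet{vdg}, where unpenalized coefficients are also discussed; this is the closest antecedent of \eqref{key}. Keeping the $\ell_1$-error in the basic inequality is as in \citet[Lemma 1]{btw}. Controlling a quadratic risk through the largest error among the empirical second moments is an idea of \citet{gr}; see also \citet{cha}.

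Section \ref{sec:framework} sets the framework, Section \ref{sec:results} states the main result and Section \ref{sec:switch} applies it to regime switching. The proofs are in the Appendix, that of the main result in Sections \ref{app:key}--\ref{app:main}.

\section{Probabilistic framework}\label{sec:framework}

A day is a random matrix $W=(W_0,\ldots,W_T)\in\mathbb R^{p\times(T+1)}$. The horizon $T$ is fixed, while $p$ and the distribution of $W$ may depend on $n$.

\begin{assumption}[daily regeneration]\label{ass:iid}
The entries of $W$ are square integrable, and $W^{(1)},\ldots,W^{(n)}$ are independent copies of $W$.
\end{assumption}

Put $X=(W_0,\ldots,W_{T-1})$ and $Y=(W_1,\ldots,W_T)$. The risk of a predictor $L(X)=b+AX$ is
\begin{align*}
R(L)=p^{-1}E\|Y-L(X)\|_F^2 ,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. If $L$ is estimated from the sample, the expectation is over a new day only. The risk is minimized by the orthogonal projection $L^\star(X)=b^\star+A^\star X$ of $Y$ on the finite-dimensional space of these predictors. If $A^\star$ is not unique, one version is fixed throughout. Define
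\begin{align*}
\mathcal E(L)=R(L)-R(L^\star),\qquad \epsilon=Y-L^\star(X),\qquad \Sigma=E[(X-EX)(X-EX)^\top].
\end{align*}
Orthogonality means that $E[\epsilon]=0$ and $E[\epsilon X^\top]=0$. The linear model is not assumed to be correct.

\section{Empirical risk minimization}\label{sec:results}

\subsection{Definitions and first results}

Let $(\hat b,\hat A)$ be any minimizer of \eqref{objective} and $\hat L(X)=\hat b+\hat AX$. We write $X_k$, $Y_k$, $\epsilon_k$, $A_k$ for the $k$-th rows of $X$, $Y$, $\epsilon$, $A$, seen as column vectors. For functions $f,g$ of $W$ with values in $\mathbb R^T$, set
\begin{align*}
\langle f,g\rangle=E[f(W)^\top g(W)],\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(W^{(i)})^\top g(W^{(i)}),
\end{align*}
and let $\|\cdot\|$ and $\|\cdot\|_n$ be the associated seminorms.

Let $\varphi_\ell=X_\ell-EX_\ell$ for $\ell\leq p$, and let $\varphi_{p+1},\ldots,\varphi_{p+T}$ be the canonical basis of $\mathbb R^T$, seen as constant functions. For $d=(u,h)\in\mathbb R^p\times\mathbb R^T$, put
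\begin{align*}
f_d=\sum_{j=1}^{p+T}d_j\varphi_j=(X-EX)^\top u+h .
\end{align*}
The $k$-th row of $L(X)-L^\star(X)$ equals $f_d$, where $u=A_k-A_k^\star$ and $h$ is the mean of that row. We denote this vector $d$ by $d_k(L)$. Since $\langle\epsilon_k,\varphi_j\rangle=0$ for every $j$, the excess risk of section $k$ is
\begin{align}\label{risk}
\mathcal E_k(L):=\|\epsilon_k-f_d\|^2-\|\epsilon_k\|^2=\|f_d\|^2=u^\top\Sigma u+|h|_2^2 ,
\end{align}
and $\mathcal E(L)=p^{-1}\sum_k\mathcal E_k(L)$.

\subsection{Regularized least-squares}

Let $S_k$ be the support of $A_k^\star$ and $s=\max_k|S_k|$. Let $\gamma^\star\geq0$ be such that, for every $k$,
\begin{align}\label{RE}
u^\top\Sigma u\geq\gamma^\star|u|_2^2\qquad\text{whenever}\qquad |u_{S_k^c}|_1\leq3|u_{S_k}|_1 .
\end{align}
Let $\sigma^2$ be the smallest almost sure upper bound on the variables $E[\epsilon_{k,t}^2\mid W_{t-1}]$, $1\leq k\leq p$, $1\leq t\leq T$. The next assumptions are those under which Bouchouia and Portier work. The form of the first one is discussed at the end of the section.

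\begin{assumption}[bounded variables]\label{ass:bounded}
There is a constant $U\geq1$ such that, for $n$ large enough,
\begin{align}\label{bounded}
\max_{k,t}|X_{k,t}-EX_{k,t}|\leq U\quad\text{and}\quad\max_{k,t}|\epsilon_{k,t}|\leq U\qquad\text{almost surely.}
\end{align}
\end{assumption}

\begin{assumption}[noise level]\label{ass:noise}
$\sigma_0:=\liminf_{n\to\infty}\sigma>0$.
\end{assumption}

\begin{assumption}[sparsity and restricted eigenvalue]\label{ass:RE}
$\limsup_{n\to\infty}s<\infty$ and $\liminf_{n\to\infty}\gamma^\star>0$.
\end{assumption}

Sparsity and condition \eqref{RE} enter only through the following inequality, which does not involve the sample.

\begin{proposition}\label{prop:key}
Suppose that $\gamma^\star>0$ and let $\kappa=(T+9s/\gamma^\star)^{1/2}$. For every $k$ and every $d=(u,h)\in\mathbb R^p\times\mathbb R^T$,
\begin{align}\label{key}
|d|_1+2\big(|A_k^\star|_1-|A_k^\star+u|_1\big)\leq\kappa\|f_d\| .
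\end{align}
\end{proposition}

Combined with the definition of the estimator, it gives a finite-sample bound.

\begin{proposition}\label{prop:finite}
Suppose that Assumption \ref{ass:iid} holds, that \eqref{bounded} holds with $U\geq1$, and that $\gamma^\star>0$. For $\lambda>0$, let $\mu=\lambda/n$ and $\delta=\min\{\mu/4,\,1/(8\kappa^2)\}$. With probability at least
\begin{align}\label{proba}
1-2(2p+T)^2\exp\Big(-\frac{n\delta^2}{2T^2U^4}\Big),
\end{align}
every minimizer of \eqref{objective} satisfies
\begin{align*}
\max_k\mathcal E_k(\hat L)\leq4\kappa^2\mu^2\qquad\text{and}\qquad\max_k|d_k(\hat L)|_1\leq4\kappa^2\mu .
\end{align*}
\end{proposition}

Choosing $\lambda$ gives the main result, Proposition 5 of \citet{bp}.

\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{ass:iid}--\ref{ass:RE} hold, that $p\to\infty$ and that $\log(p)/n\to0$. Let $\lambda=C\sqrt{n\sigma^2\log(p)}$ for a constant $C>8TU^2/\sigma_0$. Then
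\begin{align*}
\mathcal E(\hat L)\leq\max_k\mathcal E_k(\hat L)=O_P\Big(\frac{\log(p)}{n}\Big).
\end{align*}
Moreover, if the entries of $W$ are bounded by a constant, then Assumption \ref{ass:bounded} follows from Assumption \ref{ass:RE}.
\end{proposition}

The matrix $\Sigma$ may be singular, its largest eigenvalue may diverge, and $p$ may exceed $n$. These cases would need extra care in the original argument, whose risk decomposition is borrowed from the analysis of ordinary least-squares.

\paragraph{On the boundedness assumption}
Assumption 3 of \citet{bp} is written as a uniform bound on $X_{k,t}$ with $t$ ranging over all the instants $0,\ldots,T$, and their proof starts from a constant $U$ satisfying \eqref{bounded}. Proposition \ref{prop:main} covers both readings: a bound on the whole day $W$, and the bound \eqref{bounded}. Under a third reading, in which the last instant $W_T$ is left unbounded, the statement is false.

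\begin{proposition}\label{prop:counter}
There is a model with $T=1$, $p=\lceil n^{1/3}\rceil$, $X\in\{-1,1\}^p$ and $\sigma=1$, satisfying Assumptions \ref{ass:iid}, \ref{ass:noise} and \ref{ass:RE}, in which $P(\mathcal E(\hat L)\geq p/(128n))\to1$ for $\lambda=C\sqrt{n\log(p)}$ and every constant $C>0$.
\end{proposition}

\section{Regime switching}\label{sec:switch}

Bouchouia and Portier also allow the matrix $A$ to change after some time $t\in\{1,\ldots,T\}$. The columns of $X$ and $Y$ are split into the windows $\{1,\ldots,t\}$ and $\{t+1,\ldots,T\}$, and each window has its own predictor. Let $R_t$ be the smallest risk of such a pair of predictors. To estimate it, divide the days into a fixed number $K\geq2$ of folds of equal size. For each fold, fit \eqref{objective} on each window using the other days, and compute the empirical risk of the resulting pair on the fold. Let $\hat R_t$ be the average over the folds, and let $\hat t$ minimize $\hat R_t$. The next statement recovers their Proposition 6 and Corollary 1.

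\begin{proposition}\label{prop:switch}
Suppose that the conditions of Proposition \ref{prop:main} hold for the regression on each nonempty window. Then
\begin{align*}
\max_t|\hat R_t-R_t|=O_P\Big(\sqrt{\log(p)/n}\Big).
\end{align*}
In particular, if $\limsup_nR_{t^\star}<\liminf_nR_t$ for all $t\neq t^\star$, then $P(\hat t=t^\star)\to1$.
\end{proposition}

\section{Conclusion}

The excess risk bound for the regenerative VAR rests on two facts: the population inequality \eqref{key}, and the concentration of empirical second moments. Independence between days is used only for the second, so the argument applies to dependent days whenever the event \eqref{event} below has high probability. Proposition \ref{prop:finite} also allows $s$ to grow, but it is informative only when $n$ is at least of order $(s/\gamma^\star)^2\log(p)$. Weaker requirements on the sample size are available through deeper methods \citep{rz}.

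\begin{appendices}

\section{Proofs of the stated results}

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

Write $S=S_k$. By the triangle inequality, $|A_k^\star|_1-|A_k^\star+u|_1\leq|u_S|_1-|u_{S^c}|_1$. The left-hand side of \eqref{key} is therefore at most
\begin{align*}
|h|_1+\big(3|u_S|_1-|u_{S^c}|_1\big)\leq\sqrt T\,|h|_2+3\sqrt{s/\gamma^\star}\,\sqrt{u^\top\Sigma u}.
\end{align*}
Indeed, either the bracket is negative, or \eqref{RE} applies and we use $|u_S|_1\leq\sqrt s\,|u|_2$. The Cauchy--Schwarz inequality and \eqref{risk} give \eqref{key}.
\qed

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}

Let $\Phi$ be the family of the $2p+T$ functions $\varphi_j$ and $\epsilon_k$. For $g,g'\in\Phi$ we have $|g^\top g'|\leq TU^2$. By Hoeffding's inequality (Lemma \ref{lem:conc}) and the union bound, the event
\begin{align}\label{event}
\max_{g,g'\in\Phi}\big|\langle g,g'\rangle_n-\langle g,g'\rangle\big|\leq\delta
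\end{align}
has probability at least \eqref{proba}. Assume that it occurs. Fix $k$, and write $d=(u,h)=d_k(\hat L)$ and $f=f_d$. Bilinearity and $\langle\epsilon_k,f\rangle=0$ give
\begin{align}\label{bilinear}
\langle\epsilon_k,f\rangle_n\leq\frac{\mu}{4}|d|_1\qquad\text{and}\qquad\|f\|^2\leq\|f\|_n^2+\frac{|d|_1^2}{8\kappa^2}.
\end{align}

Row $k$ of $(\hat b,\hat A)$ contributes $n\{\|\epsilon_k-f\|_n^2+2\mu|A_k^\star+u|_1\}$ to \eqref{objective}. Replacing it by row $k$ of $(b^\star,A^\star)$, that is, replacing $d$ by $0$, cannot lower this contribution. Expanding the square, then using \eqref{bilinear} and \eqref{key}, we get
\begin{align*}
0\leq\|f\|_n^2\leq2\langle\epsilon_k,f\rangle_n+2\mu\big(|A_k^\star|_1-|A_k^\star+u|_1\big)\leq\mu\big(\kappa\|f\|-|d|_1/2\big).
\end{align*}
Hence $\|f\|_n^2\leq\mu\kappa\|f\|$ and $|d|_1\leq2\kappa\|f\|$, and the second inequality of \eqref{bilinear} yields
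\begin{align*}
\|f\|^2\leq\mu\kappa\|f\|+\|f\|^2/2 .
\end{align*}
Thus $\|f\|\leq2\kappa\mu$, so that $\mathcal E_k(\hat L)\leq4\kappa^2\mu^2$ and $|d|_1\leq4\kappa^2\mu$.
\qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

For large $n$, $\kappa$ is bounded and $\sigma\leq U$. So $\mu=C\sigma\sqrt{\log(p)/n}\to0$, and eventually $\delta=\mu/4$. By Proposition \ref{prop:finite}, the bound $\max_k\mathcal E_k(\hat L)\leq4\kappa^2C^2U^2\log(p)/n$ then fails with probability at most
\begin{align*}
2(2p+T)^2\,p^{-C^2\sigma^2/(32T^2U^4)},
\end{align*}
which tends to $0$ because $C\sigma_0>8TU^2$.

For the last assertion, let $M\geq1$ bound the entries of $W-EW$. The decomposition $Y_k-EY_k=f_{(A_k^\star,0)}+\epsilon_k$ is orthogonal, so \eqref{key} at $d=(-A_k^\star,0)$ gives $3|A_k^\star|_1\leq\kappa\|Y_k-EY_k\|\leq\kappa\sqrt T M$. The same decomposition gives $|\epsilon_{k,t}|\leq M(1+|A_k^\star|_1)$, and \eqref{bounded} follows.
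\qed

\paragraph{Remark on the constant}
The threshold on $C$ can be made independent of $\sigma_0$, as it is in the original proof. To obtain \eqref{bilinear}, the tolerance $1/(8\kappa^2)$ suffices for the products $\varphi_j^\top\varphi_{j'}$, and it is met with probability tending to $1$. The tolerance $\mu/4$ is needed only for the $p(p+T)$ centered products $\epsilon_k^\top\varphi_j$, whose variance is at most $T^2U^2\sigma^2$. Since $\mu/\sigma^2\to0$, Bernstein's inequality shows that each of them violates it with probability at most $2p^{-(1+o(1))C^2/(32T^2U^2)}$. So any $C>8TU$ also works.

\subsection{Proof of Proposition \ref{prop:counter}}

Take all the entries of $X$ and $Y$ independent. Let $X_k$ be uniform on $\{-1,1\}$. Let $Y_k$ take each of the values $\pm n^{5/8}$ with probability $n^{-5/4}/2$, and the value $0$ otherwise. Then $L^\star=0$, $\Sigma=I_p$, $\sigma=1$ and $\mathcal E_k(\hat L)\geq|\hat A_k|_2^2$.

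Let $\overline X$ and $\hat\Sigma$ be the empirical mean and covariance of $X$. By Hoeffding's inequality, the entries of $\overline X$ and $\hat\Sigma-I_p$ are uniformly $O_P(\sqrt{\log(p)/n})=o_P(1/p)$. Call $k$ \textit{isolated} if exactly one of $Y_k^{(1)},\ldots,Y_k^{(n)}$ is nonzero. The number of isolated indices is binomial with mean $(1+o(1))pn^{-1/4}\to\infty$. Hence, with probability tending to $1$, we have $|\overline X|_\infty\leq1/2$, the spectral norm of $\hat\Sigma$ is at most $2$, and at least $pn^{-1/4}/2$ indices are isolated. Assume that this occurs.

The first-order conditions for \eqref{objective} imply
\begin{align*}
|\hat\Sigma\hat A_k-c_k|_\infty\leq\lambda/n=o(n^{-3/8}),\qquad\text{where}\quad c_k=\frac1n\sum_{i=1}^nY_k^{(i)}(X^{(i)}-\overline X).
\end{align*}
If $k$ is isolated, every coordinate of $c_k$ has modulus at least $n^{-3/8}/2$. For large $n$, every coordinate of $\hat\Sigma\hat A_k$ then has modulus at least $n^{-3/8}/4$, so $|\hat A_k|_2^2\geq pn^{-3/4}/64$. Summing over the isolated indices and dividing by $p$ gives $\mathcal E(\hat L)\geq p/(128n)$.
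\qed

\subsection{Proof of Proposition \ref{prop:switch}}

Fix a window and a fold $I$, and use the notation of Section \ref{sec:results} for this window. The predictor $\hat L$ is fitted on $m=n-n/K$ days, with $\lambda=C'\sqrt{m\sigma^2\log(p)}$ for a constant $C'>C$. Put $d_k=d_k(\hat L)$. By Proposition \ref{prop:finite}, applied as in Section \ref{app:main}, we have $\max_k\mathcal E_k(\hat L)=O_P(\log(p)/n)$ and $\max_k|d_k|_1=o_P(1)$.

Let $\|\cdot\|_I$ be the empirical seminorm on the fold, and let $\delta_I$ be the maximum in \eqref{event} computed on the fold. The bound \eqref{proba} with $n/K$ days and an arbitrary $\delta>0$ shows that $\delta_I=O_P(\sqrt{\log(p)/n})$. By bilinearity and \eqref{risk},
\begin{align*}
\big|\,\|\epsilon_k-f_{d_k}\|_I^2-\|\epsilon_k\|^2\big|\leq\delta_I(1+|d_k|_1)^2+\mathcal E_k(\hat L)=O_P\Big(\sqrt{\log(p)/n}\Big),
\end{align*}
uniformly in $k$. Averaging over the sections and the folds, and adding the two windows, bounds $|\hat R_t-R_t|$. This proves the first claim, since $T$ is fixed. The second follows because the gaps $R_t-R_{t^\star}$, $t\neq t^\star$, eventually exceed a positive constant.
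\qed

\section{Auxiliary results}

The following inequalities can be found in \citet[Chapter 2]{blm}. The second is used only in the remark on the constant.

\begin{lemma}[Hoeffding and Bernstein inequalities]\label{lem:conc}
Let $\overline\xi$ be the average of $n$ independent copies of a random variable $\xi$ with $|\xi|\leq c$, and let $x>0$. Then
\begin{align*}
P(|\overline\xi-E\xi|>x)\leq2\exp\Big(-\frac{nx^2}{2c^2}\Big).
\end{align*}
If moreover $E\xi=0$ and $E\xi^2\leq v$, the same bound holds with $v+cx/3$ in place of $c^2$.
\end{lemma}

\end{appendices}

\end{document}
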